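# Symmetric Proposals for Arbitrary Low-Rank Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Any matrix with nonnegative principal minors defines a determinantal point process (DPP). Han et al. (2022a) sample nonsymmetric DPPs by rejection from symmetric ones. They bound the rejection rate in terms of the rank when the kernel is positive semidefinite (PSD) and satisfies an orthogonality constraint. We ask whether a rank-only bound needs any structural assumption, and show that it does not. Every DPP with a rank-$r$ kernel has a symmetric proposal with rejection rate at most $(2e)^r$, however many items there are. Some kernels force a rate of $2.23^r$, whereas the exact worst case for PSD kernels of even rank $r$ is $2^{r/2}$. We also extend Hadamard's inequality to all DPPs: there are item weights $q_i$, of total at most $er$, such that $\Pr(Y)\le\prod_{i\in Y}q_i$ for every subset $Y$. Finally, we determine how much log-likelihood a nonsymmetric kernel can gain over symmetric ones on data with mean subset size $k$. Writing $h$ for binary entropy, the largest gain is exactly $\frac r2h(k/r)$ for PSD kernels of even rank, and $rh(k/r)+O(1+k^2/r)$ for arbitrary kernels.

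## 1 Introduction

A determinantal point process (DPP) gives each subset of $M$ items a probability proportional to a principal minor of a kernel matrix. With a symmetric kernel, items can only repel one another. Nonsymmetric DPPs (NDPPs) also allow attraction, and can fit recommendation data better (Gartrell et al., 2019). Han et al. (2022a) showed that some NDPPs nevertheless stay close to symmetric DPPs. If the kernel is PSD, and its symmetric and skew-symmetric parts have orthogonal ranges, then a symmetric DPP bounds all of its probabilities up to a factor depending only on the rank. This factor is the rejection rate of their sampler.

Both assumptions are used in their proof, but neither is needed to define a DPP. We therefore ask: *how far from the symmetric DPPs can an arbitrary DPP of rank $r$ be?* The answer governs the cost of rejection sampling, and also the modeling power gained by giving up symmetry. Our contributions are listed below and summarized in Table 1.

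- **PSD kernels (Section 3).** A modification of the proposal of Han et al. (2022a) removes the orthogonality constraint and attains the optimal worst-case rate.
- **Arbitrary kernels (Section 4).** A convex program produces a symmetric proposal with rate at most $(2e)^r$ for every kernel. A dimer model shows that $2.23^r$ can be necessary. The same method gives a Hadamard inequality for all DPPs.
- **Likelihood gains (Section 5).** We find the largest possible advantage over symmetric DPPs. The answer is exact for PSD kernels, and asymptotically exact for arbitrary kernels when subsets are small relative to the rank. In that regime, dropping the PSD assumption doubles the advantage.

For example, take rank 200 and baskets of mean size 10. A PSD kernel can beat the best symmetric DPP by at most 19.9 nats per basket. For an arbitrary kernel, the maximum lies between 39.5 and 44.3 nats. The upper bounds hold for catalogs of any size.

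**Table 1:** Worst cases over kernels of rank at most $r$. Here $K$ is the rank of the skew-symmetric part, $k$ is the mean subset size of the data, and $h$ is binary entropy. The PSD gain is exact for even $r$, and the bound $2.23^r$ holds for large $r$.

| Kernel class | Rejection rate | Log-likelihood gain |
|---|---|---|
| PSD and orthogonal (Han et al., 2022a) | at most $2^{K/2}$ | – |
| PSD | exactly $2^{K/2}$ | exactly $\frac r2h(k/r)$ |
| Arbitrary | between $2.23^r$ and $(2e)^r$ | between $(r-1)h(k/r)$ and $rh(k/r)+9k^2/r$ |

## 2 Background

**Notation.** Matrices are real, logarithms are natural, and $0^0=1$. We write $L_{E,F}$ for the submatrix with rows $E$ and columns $F$, and $L_Y:=L_{Y,Y}$. For a vector $x$, let $x^Y:=\prod_{i\in Y}x_i$. Binary entropy is $h(\theta):=-\theta\log\theta-(1-\theta)\log(1-\theta)$. A distribution $\pi$ on subsets of $[M]$ has *marginals* $m_i:=\Pr_\pi(i\in Y)$ and *mean size* $\sum_i m_i$.

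**Kernels.** For any $L\in\mathbb R^{M\times M}$, define
$$Z(L):=\sum_{Y\subseteq[M]}|\det L_Y|,\qquad P_L(Y):=\frac{|\det L_Y|}{Z(L)}.$$
We call $L$ *valid* if all its principal minors are nonnegative. In that case $Z(L)=\det(I+L)$, and $P_L$ is the DPP with kernel $L$. We call $L$ *PSD* if $L+L^\top\succeq0$, which implies validity. The letter $H$ always denotes a symmetric PSD kernel.

**Rejection rate and gain.** Suppose $P_L\le R\,P_H$ pointwise. Rejection sampling then produces an exact sample of $P_L$ from $R$ draws of $P_H$ on average. The best rate, and the gain of $L$ on a data distribution $\pi$, are
$$\rho(L):=\inf_H\max_{Y:P_L(Y)>0}\frac{P_L(Y)}{P_H(Y)},\qquad \Gamma(L,\pi):=\inf_H\ \mathbb E_\pi\log\frac{P_L(Y)}{P_H(Y)}.$$
We always assume that $P_L>0$ on the support of $\pi$. The rank of $H$ is unrestricted. Note that $\Gamma(L,\pi)\le\log\rho(L)$.

**Intuition.** Take the $c\times c$ cyclic shift matrix, and rescale one nonzero entry so that the determinant is $\theta/(1-\theta)$. All nonempty proper principal minors vanish. The resulting DPP selects all $c$ items with probability $\theta$, and otherwise selects none. A direct sum of $n$ such blocks has rank $nc$, and we call it the *bundle kernel* with parameters $(n,c,\theta)$. For $c=2$ the blocks can be taken skew-symmetric, and hence PSD. We will see that on small subsets a single bundle achieves almost the largest possible gain.

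### 2.1 Related Work

**Sampling.** Poulson (2019) gives an $O(M^3)$ sampler for every valid kernel, which Han et al. (2022a) reduce to $O(Mr^2)$. The latter work also introduces symmetric proposals for PSD kernels. Han et al. (2022b) extend its determinant inequality to general feature matrices and use it inside a Markov chain, with a rejection bound that depends on a condition number. We know of no earlier rank-only bound for all valid kernels. Our subject is the quality of symmetric proposals, and we do not claim that rejection is the fastest way to sample.

**Expressiveness.** Poinas (2024) studies general valid kernels through the theory of $P_0$-matrices. Anzai and Hino (2026) study the approximation of a given distribution by symmetric DPPs. They show that independent items are optimal for positively associated targets, and we use their submodularity argument for bundle kernels.

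**Scaling and stable polynomials.** Balancing a matrix by diagonal similarity goes back to Osborne (1960). Linial et al. (2000) combine scaling with the van der Waerden bound to approximate permanents. Our analysis uses the capacity method of Gurvits (2006), in the form developed by Anari and Oveis Gharan (2017). Their induction gives a lower bound on a weighted sum of *squared* principal minors. The new step is to combine this with a pointwise upper bound on those minors, which gives an estimate of $Z(L)$ with no dependence on $M$.

## 3 Proposals for PSD Kernels

We begin with the PSD case, which serves as a benchmark. Write $L=S+A$, with $S\succeq0$ symmetric and $A$ skew-symmetric of rank $K$. Then $K\le\operatorname{rank}L$, since $Lx=0$ forces $Sx=0$ and hence $Ax=0$.

The proposal of Han et al. (2022a) is $S+|A|$, where $|A|:=(A^\top A)^{1/2}$. Without orthogonality its rate is unbounded even on two items. For $S=\operatorname{diag}(a^2,0)$ and $A_{12}=a>0$, the rate is $(1+a)(1+a+a^2)/(1+2a^2)$. The remedy is to take the absolute value in the geometry of $I+S$.

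**Proposition 1.** *Let $Q=(I+S)^{1/2}$, and let $\pm\mathrm i\sigma_1,\dots,\pm\mathrm i\sigma_{K/2}$, with $\sigma_j>0$, be the nonzero eigenvalues of $\tilde A=Q^{-1}AQ^{-1}$. Then $H=S+Q|\tilde A|Q$ satisfies $\det L_Y\le\det H_Y$ for all $Y$, and*
$$\frac{\det(I+H)}{\det(I+L)}=\prod_{j=1}^{K/2}\Big(1+\frac{2\sigma_j}{1+\sigma_j^2}\Big)\le2^{K/2}.$$
*For every even $K$, some PSD kernel of rank $K$ has $\rho(L)=2^{K/2}$.*

When $SA=0$ we have $\tilde A=A$, and we recover Theorem 2 of Han et al. (2022a). The proof is in Appendix A.2.

Outside the PSD class, the rank of the skew-symmetric part does not control the rate. Appendix A.2 gives valid kernels with $K=2$ whose rate approaches at least $2^{M-1}$. We therefore work with the full rank $r$ from now on.

## 4 Proposals for Arbitrary Kernels

### 4.1 Constructing the Proposal

A general kernel need not have a PSD symmetric part, so we start from the singular value decomposition.

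**Lemma 1.** *Let $N=\sum_j\sigma_ju_jv_j^\top$ be a singular value decomposition, and choose any numbers $g_j\ge1$. Put*
$$C:=\prod_jg_j,\qquad H:=\sum_j\frac{\sigma_j}{2g_j}\big(u_ju_j^\top+v_jv_j^\top\big),\qquad \ell_i:=H_{ii}.$$
*Then $|\det N_Y|\le C\det H_Y\le C\,\ell^Y$ for every $Y$.*

Applied directly to $L$, this can be arbitrarily wasteful. A strictly triangular kernel always returns the empty set, yet its singular values can be as large as we like.

We therefore first change the kernel without changing the DPP. For $a\in\mathbb R^M$, the matrix $L(a)$ with entries $e^{a_i-a_j}L_{ij}$ has the same principal minors as $L$. We choose $a$ to minimize $\log\Phi(L(a))$, where
$$\Phi(N):=\det(I+NN^\top)=\sum_{|E|=|F|}(\det N_{E,F})^2.\tag{1}$$
By (1), the objective is a log-sum-exp of affine functions of $a$, so it is convex. Given a rank-$r$ factorization of $L$, a gradient costs $O(Mr^2)$ operations. Polynomially many gradient steps suffice (Appendix B).

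**Algorithm 1: Rejection sampling for an arbitrary valid kernel**

> **Preprocess**$(L,\varepsilon)$
> 1. Find $a$ that minimizes $\log\Phi(L(a))$ to within $\varepsilon$.
> 2. Compute the singular value decomposition $L(a)=\sum_j\sigma_ju_jv_j^\top$.
> 3. Return $C=\prod_j\max(1,\sigma_j/2)$ and $H=\sum_j\min(1,\sigma_j/2)\,(u_ju_j^\top+v_jv_j^\top)$.
>
> **Sample**$(L,C,H)$
> 1. Draw $Y\sim P_H$.
> 2. Return $Y$ with probability $\det L_Y/(C\det H_Y)$. Otherwise, repeat.

Lemma 1 with $g_j=\max(1,\sigma_j/2)$ shows that the output has law exactly $P_L$, whatever the accuracy $\varepsilon$. Since $H$ has rank at most $2r$, the tree-based sampler of Han et al. (2022a, Proposition 1) performs each draw in time $O(r^3\log M+r^4)$.

### 4.2 Bounding the Number of Rejections

It remains to show that large singular values cannot survive the minimization unless the normalizer is also large.

**Theorem 1.** *Every matrix $L$ of rank at most $r$ satisfies*
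$$Z(L)\ \ge\ e^{-r}\inf_a\sqrt{\Phi(L(a))}.\tag{2}$$
*If $L$ is valid, Algorithm 1 uses at most $e^{\varepsilon/2}(2e)^r$ draws on average. Moreover, some $H$ of rank at most $2r$ satisfies $P_L\le(2e)^rP_H$.*

*Proof sketch:* The terms of (1) define a distribution on pairs $(E,F)$. At the minimum, $E$ and $F$ have the same marginals $\mu$. Stability then gives a lower bound on the mass of the event $E=F$, but the bound contains the factor $\prod_i\mu_i^{\mu_i}$, which can decay with $M$. To pass from squared minors to minors, we divide each term by the upper bound of Lemma 1. This introduces the factor $\prod_i\ell_i^{-\mu_i}$, which cancels the dependence on $M$. The full proof is in Appendix A.3.

The exponential growth is unavoidable, and its base is larger than in the PSD case. It also exceeds the base 2 given by a single bundle.

**Theorem 2.** *There are valid kernels of rank at most $r$ with*
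$$\rho(L)\ge\big(4e^{-2G/\pi}-o(1)\big)^r\qquad(r\to\infty),$$
*where $G$ is Catalan's constant and $4e^{-2G/\pi}=2.2326\ldots$.*

*Proof sketch:* Take the items to be the edges of a square grid with $2r$ vertices. A valid rank-$r$ kernel gives every perfect matching probability about $e^{-2Gr/\pi}$. The grid has four almost disjoint perfect matchings, and a symmetric DPP cannot give all four a probability much above $4^{-r}$. See Appendix A.4.

### 4.3 A Hadamard Inequality for Arbitrary Kernels

For a symmetric DPP of rank $r$, Hadamard's inequality bounds the probability of a subset by the product of its marginals, and these sum to at most $r$. A general DPP violates that bound, as a bundle shows. However, the bound can be restored with different weights whose total is larger by at most a factor of $e$. Define
$$\delta(k):=\min\{1,\,8k/r\}.$$

**Theorem 3.** *Let $L$ be any matrix of rank at most $r$.*

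*(a) If $\pi$ has marginals $m$ and mean size $k>0$, then*
$$\mathbb E_\pi\log P_L(Y)\le\sum_im_i\log m_i+k\log\frac rk+k\,\delta(k).$$

*(b) For each integer $1\le k\le r$ there is $q\ge0$ with $\sum_iq_i\le re^{\delta(k)}$ such that $P_L(Y)\le q^Y$ whenever $|Y|\le k$. In particular, some $q\ge0$ satisfies*
$$\sum_iq_i\le er\qquad\text{and}\qquad P_L(Y)\le\prod_{i\in Y}q_i\quad\text{for all }Y.\tag{3}$$
*The constant $e$ in (3) is optimal over all matrices. Over valid kernels it cannot be reduced below $4e^{-2G/\pi}$.*

*Proof sketch:* We repeat the argument for Theorem 1, now also scaling $L$ so that the random set $E$ has mean size $k$. The scale factor cancels when we average over $\pi$. Part (b) follows by the minimax theorem. See Appendix A.5.

In applications, subsets are usually much smaller than the rank. Covering only these subsets is much cheaper, and a diagonal proposal suffices.

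**Corollary 1.** *For every valid $L$ of rank at most $r$ and every integer $1\le k\le r$, some diagonal $H$ satisfies*
$$P_L(Y)\le(er/k)^k\,e^{k\delta(k)}\,P_H(Y)\qquad\text{for all }|Y|\le k.$$
*If $r/k$ is an integer larger than one, there is a valid rank-$r$ kernel for which every symmetric proposal needs a factor of at least $(r/k)^{k-1}/e$ on these subsets.*

Unlike Algorithm 1, the proofs of Theorem 3(b) and Corollary 1 establish only the existence of the weights.

## 5 Likelihood Gains from Nonsymmetry

We now compare nonsymmetric and symmetric kernels as models of data. The distribution $\pi$ is arbitrary, so it can be the empirical distribution of a dataset.

**Theorem 4.** *Fix $0<k<r$. Take suprema over all ground sets, all kernels of rank at most $r$ in the stated class, and all $\pi$ of mean size $k$.*

*(a) For PSD kernels, $\sup\Gamma(L,\pi)\le\frac r2h(k/r)$, with equality when $r$ is even.*

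*(b) For valid kernels,*
$$(r-1)\,h(k/r)\ \le\ \sup\Gamma(L,\pi)\ \le\ r\,h(k/r)+\frac{9k^2}{r}.$$
*The upper bound in (b) holds even if $H$ is required to be diagonal.*

*Proof sketch:* A PSD kernel is bounded by the geometric mean of two symmetric kernels, built from its left and right singular vectors. For a general kernel we apply Theorem 3(a). The lower bounds come from $r/2$ bundles of size two and from one bundle of size $r$. See Appendix A.6.

As $r\to\infty$, the ratio of the two bounds in (b) tends to one when $k=o(r)$. Their difference tends to zero when $k=o(\sqrt r)$.

The theorem also measures what the PSD assumption can cost. Take data from a single bundle on $r$ items, where every competing kernel has rank at most $r$. By (a), the bundle kernel beats every PSD kernel by at least $(r/2-1)h(k/r)$ nats.

## 6 Conclusion

Low rank alone keeps a DPP within a bounded factor of a symmetric one. Orthogonality can be removed at no cost in the worst-case rate, while positive semidefiniteness improves the base of the exponential and halves the possible likelihood gain on small subsets. We have not determined the exact base of the rejection rate for valid kernels, which lies between $2.23$ and $2e$. The best constant in (3) for valid kernels, between $2.23$ and $e$, is also open. Our results concern worst cases, and do not show whether non-PSD kernels help on real data.

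## A Proofs

### A.1 Basic Inequalities and Proof of Lemma 1

For matrices $U,V$ of the same shape, Cauchy–Binet and Cauchy–Schwarz give
$$|\det(UV^\top)_Y|\le\sum_{|E|=|Y|}|\det U_{Y,E}\det V_{Y,E}|\le\sqrt{\det(UU^\top)_Y\det(VV^\top)_Y}.\tag{4}$$

*Proof of Lemma 1.* Let $U$ and $V$ have columns $\sqrt{\sigma_j/g_j}\,u_j$ and $\sqrt{\sigma_j/g_j}\,v_j$. Then
$$\det N_Y=\sum_Eg^E\det U_{Y,E}\det V_{Y,E},$$
and $g^E\le C$. Apply the second inequality in (4). Since $H=(UU^\top+VV^\top)/2$, concavity of $\log\det$ bounds the square root by $\det H_Y$. Hadamard's inequality gives $\det H_Y\le\ell^Y$. ∎

Our lower bounds use two known limitations of symmetric DPPs. The first is the Jensen argument of Anari et al. (2018). The second is a case of the argument of Anzai and Hino (2026).

**Claim 1.** *If $\pi$ has marginals $m$, then $\mathbb E_\pi\log P_H(Y)\le\sum_im_i\log m_i$ for every $H$.*

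*Proof.* The polynomial
$$p(x)=\sum_YP_H(Y)x^Y=\frac{\det(I+H^{1/2}\operatorname{diag}(x)H^{1/2})}{\det(I+H)}$$
is nondecreasing and log-concave on $x\ge0$, and $p(\mathbf 1)=1$. For $Y\sim\pi$, put $x_i=1/m_i$ on $Y$ and $x_i=0$ elsewhere. Then $P_H(Y)/m^Y\le p(x)$ and $\mathbb Ex\le\mathbf 1$. By Jensen's inequality, $\mathbb E\log(P_H(Y)/m^Y)\le0$. ∎

**Claim 2.** *Let $L$ be the bundle kernel with parameters $(n,c,\theta)$, and let $\pi=P_L$. Then $\mathbb E_\pi\log P_H(Y)\le-nc\,h(\theta)$ for every $H$. Consequently, $\Gamma(L,\pi)\ge n(c-1)h(\theta)$.*

*Proof.* By continuity, assume $H\succ0$. Then $Y\mapsto\log\det H_Y$ is submodular. For any submodular $f$ on an ordered set $B$, and any $R\subseteq B$,
$$f(R)-f(\emptyset)\ge\sum_{i\in R}\big[f(B_{\le i})-f(B_{<i})\big].$$
If $R$ contains each item independently with probability $\theta$, it follows that $\mathbb Ef(R)\ge\theta f(B)+(1-\theta)f(\emptyset)$.

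Apply this to one block at a time, conditioning on the other blocks. We obtain $\mathbb E_\pi\log\det H_Y\le\mathbb E_\nu\log\det H_Y$, where $\nu$ includes all $nc$ items independently with probability $\theta$. Hence
$$\mathbb E_\pi\log P_H\le\mathbb E_\nu\log P_H\le\mathbb E_\nu\log\nu=-nc\,h(\theta).$$
Finally, $\mathbb E_\pi\log P_L=-nh(\theta)$. ∎

### A.2 Proof of Proposition 1

The real normal form of a skew-symmetric matrix gives $\tilde A=WJW^\top$ and $|\tilde A|=WW^\top$. Here $J$ is a direct sum of $2\times2$ rotations by a right angle. Set $V=[S^{1/2},\,QW]$ and $U=V\operatorname{diag}(I,J)$. Then $L=UV^\top$ and $UU^\top=VV^\top=H$, so (4) gives $\det L_Y\le\det H_Y$.

Next, $I+L=Q(I+\tilde A)Q$ and $I+H=Q(I+|\tilde A|)Q$. The ratio of the determinants is therefore $\prod_j(1+\sigma_j)^2/(1+\sigma_j^2)$, and each factor is at most 2. Claim 2 with parameters $(K/2,2,1/2)$ gives the matching lower bound. ∎

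*The example with $K=2$.* Let $M\ge3$, and let $T$ be the positive definite tridiagonal matrix with diagonal entries 2 and adjacent entries 1. Put $L=\eta T+b\,e_Me_1^\top$, where $\eta>0$ and $b$ is chosen so that $\det L=1$. This is possible because the cofactor of the corner entry is $\pm\eta^{M-1}$.

Any proper principal submatrix containing the corner is block triangular, with the corner outside the diagonal blocks. So the proper principal minors of $L$ equal those of $\eta T$, and $L$ is valid. As $\eta\to0$, both $P_L(\emptyset)$ and $P_L([M])$ tend to $1/2$. Claim 2 with parameters $(1,M,1/2)$ gives $\min\{P_H(\emptyset),P_H([M])\}\le2^{-M}$ for every $H$. Thus $\rho(L)\ge(1-o(1))2^{M-1}$.

### A.3 Proof of Theorem 1

Given a matrix $N$, draw a pair $(E,F)$ with probability $(\det N_{E,F})^2/\Phi(N)$. Call $N$ *balanced* if $E$ and $F$ have the same marginals $\mu$, and call $k=\sum_i\mu_i$ its *mass*. Since $\mathbb E\,z^{|E|}=\det(I+zNN^\top)/\Phi(N)$, the singular values of $N$ satisfy
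$$k=\sum_j\frac{\sigma_j^2}{1+\sigma_j^2}.\tag{5}$$

We use three claims.

**Claim 3.** *Let $L$ have rank at most $r$, and let $d$ be the largest size of a nonzero principal minor.*

*(i) Some balanced $N$ of rank at most $r$ has the principal minors of $L$ and satisfies $\Phi(N)=\inf_a\Phi(L(a))$.*

*(ii) If $0<k<d$, then for some $t>0$ there is a balanced $N$ of rank at most $r$ and mass $k$ with the principal minors of $tL$.*

**Claim 4.** *If $N$ is balanced with marginals $\mu$ and mass $k$, then every $w>0$ satisfies*
$$\sum_Yw^Y(\det N_Y)^2\ge e^{-k}\,\Phi(N)\prod_i(w_i\mu_i)^{\mu_i}.$$

**Claim 5.** *Let $N\ne0$ be balanced with mass $k$, and suppose it has the principal minors of $tL$ for some $t>0$. Take any $g_j\ge1$, let $C$ and $\ell$ be as in Lemma 1, and put $\Lambda:=\sum_i\ell_i=\sum_j\sigma_j/g_j$. Then*
$$Z(L)\ge\frac{\Phi(N)}{C}\Big(\frac{k}{et\Lambda}\Big)^k.$$

To prove (2), take $N$ from Claim 3(i). The case $N=0$ is trivial. Otherwise apply Claim 5 with $t=1$ and $g_j=\sqrt{1+\sigma_j^2}$. Then $C=\sqrt{\Phi(N)}$ and $\Lambda\le r$. Since $k\log(e\Lambda/k)\le\Lambda$, we obtain $Z(L)\ge e^{-r}\sqrt{\Phi(N)}$.

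Algorithm 1 uses $C\det(I+H)/Z(L)$ draws on average, with $C$ and $H$ as defined there. Symmetric PSD matrices satisfy $\det(I+H_1+H_2)\le\det(I+H_1)\det(I+H_2)$, so
$$C\det(I+H)\le\prod_j\max(1,\sigma_j/2)\big(1+\min(1,\sigma_j/2)\big)^2.$$
For $\sigma_j\ge2$ the $j$-th factor is $2\sigma_j$. For $\sigma_j\le2$ it is $(1+\sigma_j/2)^2\le1+\frac32\sigma_j$. In both cases it is at most $2\sqrt{1+\sigma_j^2}$. Hence $C\det(I+H)\le2^r\sqrt{\Phi(L(a))}$, and (2) gives the bound $e^{\varepsilon/2}(2e)^r$. Running the construction on $N$ itself gives $(2e)^r$. It remains to prove the claims.

*Proof of Claim 3.* For (i), take a minimizing sequence of matrices $L(a)$. It is bounded, because $\Phi$ is at least the sum of the squared entries. Let $N$ be a limit point. It has rank at most $r$, has the principal minors of $L$, and attains the infimum.

By continuity, $\Phi(N(b))\ge\Phi(N)$ for every $b$. By (1), the derivative of $\log\Phi(N(b))$ in $b_i$ at zero is $2\Pr(i\in E)-2\Pr(i\in F)$. This must vanish, so $N$ is balanced.

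For (ii), minimize $t^{-2k}\Phi(tL(a))$ over $a$ and $t>0$. Choose $Y$ of size $d$ with $\det L_Y\ne0$. The objective is at least $t^{-2k}+t^{2(d-k)}(\det L_Y)^2$. Along a minimizing sequence, $t$ therefore stays in a compact subset of $(0,\infty)$, and $tL(a)$ stays bounded.

At a limit point $(t,N)$, the function $s^{-2k}\Phi(sN(b))$ is minimized at $(s,b)=(1,0)$. Differentiating in $b$ shows that $N$ is balanced. Differentiating in $s$ gives $\mathbb E|E|=k$. ∎

*Proof of Claim 4.* We follow the induction of Anari and Oveis Gharan (2017). A real polynomial is *stable* if it is identically zero, or has no zero with all variables in the open upper half-plane. We use the following standard facts (their Facts 2.4 and 2.5, Lemma 2.6, and Theorem 2.7, the last due to Brändén).

- Stability is preserved by fixing a variable at a real value, by scaling a variable by a positive number, and by the operator $1-\partial_x\partial_y$.
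- A multiaffine stable polynomial $f$ satisfies $\partial_xf\,\partial_yf\ge f\,\partial_x\partial_yf$ at real points, for distinct variables $x,y$.

Consider
$$p_0(x,y):=\det\big(I+\operatorname{diag}(x)N\operatorname{diag}(y)N^\top\big)=\sum_{|E|=|F|}(\det N_{E,F})^2x^Ey^F.$$
When all $x_i,y_i$ lie in the upper half-plane, the complex symmetric matrix $\operatorname{diag}(x)^{-1}-N\operatorname{diag}(y)N^\top$ has negative definite imaginary part. It is thus nonsingular, so $p_0(x,-y)$ is stable.

For $i=1,\dots,M$, write
$$p_{i-1}=a+bx_i+cy_i+dx_iy_i,\qquad p_i:=a+w_id,$$
where $a,b,c,d$ are polynomials in the variables of index greater than $i$. We obtain $p_i(x,-y)$ from $p_{i-1}(x,-y)$ by scaling $x_i$ by $w_i$, applying $1-\partial_{x_i}\partial_{y_i}$, and setting $x_i=y_i=0$. So every $p_i(x,-y)$ is stable. Each $p_i$ has nonnegative coefficients and constant term at least 1, and
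$$p_M=\sum_Yw^Y(\det N_Y)^2.$$

Fix positive values of the variables of index greater than $i$. Then $a\ge1$, and the second fact gives $bc\le ad$. Choose $b'\ge b$ and $c'\ge c$ with $b'c'=ad$. For $x_i,y_i>0$ we then have $p_{i-1}\le a(1+b'x_i/a)(1+c'y_i/a)$.

Put $\gamma_i=\mu_i^{\mu_i}(1-\mu_i)^{1-\mu_i}$. For $\beta\ge0$, we have $\inf_{z>0}(1+\beta z)/z^{\mu_i}=\beta^{\mu_i}/\gamma_i$. This identity gives both
$$\inf_{x_i,y_i>0}\frac{p_{i-1}}{(x_iy_i)^{\mu_i}}\le\frac{a(d/a)^{\mu_i}}{\gamma_i^2}
\qquad\text{and}\qquad
p_i\ge\frac{a(w_id/a)^{\mu_i}}{\gamma_i}.$$
Define $\kappa_i:=\inf_{x,y>0}p_i\big/\prod_{j>i}(x_jy_j)^{\mu_j}$. The two inequalities imply $\kappa_i\ge w_i^{\mu_i}\gamma_i\,\kappa_{i-1}$.

Since $N$ is balanced, Jensen's inequality gives
$$p_0/\Phi(N)=\mathbb E\,x^Ey^F\ge\prod_j(x_jy_j)^{\mu_j},$$
so $\kappa_0\ge\Phi(N)$. The claim follows from $\kappa_M=p_M$ and $(1-\mu_i)^{1-\mu_i}\ge e^{-\mu_i}$. ∎

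*Proof of Claim 5.* If $\ell_i=0$, then row $i$ and column $i$ of $N$ vanish, and we may discard that item. By Lemma 1,
$$Z(L)=\sum_Yt^{-|Y|}|\det N_Y|\ge\frac1C\sum_Y\frac{(\det N_Y)^2}{(t\ell)^Y}.$$
Apply Claim 4 with $w_i=1/(t\ell_i)$. The log-sum inequality gives $\prod_i(\mu_i/\ell_i)^{\mu_i}\ge(k/\Lambda)^k$. This proves the claim and completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

It suffices to take $r=2n^2$, since rounding $r$ down to this form changes it by $O(\sqrt r)$. Let the items be the edges of the $2n\times2n$ grid, which has $r$ black and $r$ white vertices. We use two classical results (Kasteleyn, 1961; Temperley and Fisher, 1961).

- The edges can be given signs so that every perfect matching contributes with the same sign to the determinant of the signed black–white adjacency matrix.
- The number of perfect matchings is $T=\exp((2G/\pi+o(1))r)$.

Define $U,V\in\mathbb R^{M\times r}$ as follows. Row $i$ of $U$ is the indicator of the black endpoint of edge $i$, multiplied by the sign of that edge. Row $i$ of $V$ is the indicator of its white endpoint. Put $W=U(V^\top U)^{-1}V^\top$, which is the dimer kernel of Kenyon (1997). Then
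$$\det(I+\operatorname{diag}(x)W)=\frac{\det\big(V^\top(I+\operatorname{diag}(x))U\big)}{\det(V^\top U)}=\frac1T\sum_{Y\text{ perfect matching}}\ \prod_{i\in Y}(1+x_i).$$
Comparing coefficients, $\det W_Y$ is the fraction of perfect matchings that contain $Y$. So $L=rW$ is valid and has rank $r$. Every perfect matching $Y$ has
$$P_L(Y)=\frac1T\Big(\frac r{r+1}\Big)^r\ge\frac1{eT}.$$

Now consider four perfect matchings. The first uses only horizontal edges, and the second only vertical edges. The other two use a fixed perfect matching of the boundary cycle, together with the horizontal or the vertical matching of the inner $(2n-2)\times(2n-2)$ grid.

An edge outside the boundary cycle lies in at most one of the four, and each of the four has at least $r-4n$ such edges. Let $\nu$ be uniform on these matchings, with marginals $m$. Then $\sum_im_i\log m_i\le-(r-4n)\log4$, so
$$\mathbb E_\nu\log P_L-\sum_im_i\log m_i\ge r\Big(\log4-\frac{2G}{\pi}-o(1)\Big).\tag{6}$$
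By Claim 1, the left side is at most $\Gamma(L,\nu)\le\log\rho(L)$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Part (a).* Let $d$ be as in Claim 3, so that $k\le d\le r$. We may assume $k<d$. Otherwise, mix $\pi$ with a small point mass at the empty set and pass to the limit, using the continuity of both sides.

Take $t$ and $N$ from Claim 3(ii). For any $g_j\ge1$, Lemma 1 and Claim 5 give
$$P_L(Y)\le\frac{C^2}{\Phi(N)}\Big(\frac{e\Lambda}{k}\Big)^kt^{k-|Y|}\,\ell^Y.$$
Take logarithms and average over $\pi$. The term involving $t$ vanishes. The log-sum inequality gives $\sum_im_i\log\ell_i\le\sum_im_i\log m_i+k\log(\Lambda/k)$. Therefore
$$D:=\mathbb E_\pi\log P_L-\sum_im_i\log m_i\le\log\frac{C^2}{\Phi(N)}+2k\log\frac\Lambda k+k.\tag{7}$$

First choose $g_j=\sqrt{1+\sigma_j^2}$. Then $C^2=\Phi(N)$, and $\Lambda\le\sqrt{rk}$ by (5) and Cauchy–Schwarz. Thus $D\le k\log(r/k)+k$, which settles the case $k\ge r/8$.

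For $k<r/8$, put $s=\sqrt{k/r}$ and choose $g_j=\max(1,s\sigma_j)$. Using $\log z\le z-1$ at $z=s\Lambda/k$ in (7), we get
$$D\le k\log\frac rk-k+\sum_jf(\sigma_j),$$
where
$$f(\sigma):=2\log\max(1,s\sigma)+2\min(1,s\sigma)-\log(1+\sigma^2).$$

We show that $f\le s^2+8s^4$. For $\sigma\ge1/s$, we have $f(\sigma)\le2+\log s^2<0$. On $[0,1/s]$, we have $f(\sigma)=2s\sigma-\log(1+\sigma^2)$. This function is convex on $[1,1/s]$, and it satisfies $f(0)=0$ and $f'(1)<0$. A positive maximum is therefore attained at a critical point in $(0,1)$. There $\sigma=s(1+\sigma^2)\le2s$, and
$$f(\sigma)\le2s\sigma-\sigma^2+\sigma^4/2\le s^2+8s^4.$$
Summing over at most $r$ singular values gives $D\le k\log(r/k)+8k^2/r$.

*Part (b).* The empty set needs no argument, because $P_L(\emptyset)\le1$. Let $\mathcal Y$ consist of the nonempty sets of size at most $k$ with $P_L(Y)>0$, and assume $\mathcal Y\neq\emptyset$. Put $R=re^{\delta(k)}$ and
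$$\psi(q,\pi):=\mathbb E_\pi\big[\log q^Y-\log P_L(Y)\big].$$
Here $q>0$ satisfies $\sum_iq_i\le R$, and $\pi$ ranges over distributions on $\mathcal Y$.

The function $\psi$ is continuous, concave in $q$, and linear in $\pi$, and the set of $\pi$ is compact. By Sion's minimax theorem, $\sup_q\min_\pi\psi=\min_\pi\sup_q\psi$.

If $\pi$ has marginals $m$ and mean size $k'\le k$, let $q$ tend to $Rm/k'$. Part (a) and $\delta(k')\le\delta(k)$ show that $\sup_q\psi(q,\pi)\ge0$. Hence for each $\eta>0$, some feasible $q$ has $q^Y\ge e^{-\eta}P_L(Y)$ on all of $\mathcal Y$. A limit point as $\eta\to0$ gives the required weights. Taking $k=r$ proves (3), since larger minors vanish.

*Optimality of the constant.* Take items $(a,b)\in[r]^2$, and let $L_{(a,b),(c,d)}=t$ if $b=c$ and $0$ otherwise. This matrix has rank $r$. Its nonzero principal minors of size $r$ are indexed by the graphs of permutations, and they equal $\pm t^r$. Each such set has probability tending to $1/r!$ as $t\to\infty$.

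Multiplying the inequalities $P_L(Y)\le q^Y$ over these sets, and applying the AM–GM inequality, gives in the limit
$$\sum_iq_i\ge r^2(r!)^{-1/r}=(e-o(1))\,r.$$

For valid kernels, use $L$ and $\nu$ from Appendix A.4. If $P_L(Y)\le q^Y$ for all $Y$, the log-sum inequality bounds the left side of (6) by $r\log(\sum_iq_i/r)$. Hence $\sum_iq_i\ge(4e^{-2G/\pi}-o(1))\,r$. ∎

*Proof of Corollary 1.* With $q$ and $R\ge k$ as in part (b), let $H=(k/R)\operatorname{diag}(q)$. Then $\det(I+H)\le e^k$. For $|Y|\le k$ it follows that $P_H(Y)\ge e^{-k}(k/R)^kq^Y$, which gives the upper bound.

For the lower bound, put $n=r/k$ and use the bundle kernel with parameters $(n,k,1/n)$. It returns any given single block with probability $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$. Apply Claim 1 to the uniform distribution on the $n$ blocks. It shows that every symmetric DPP returns some block with probability at most $n^{-k}$. ∎

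### A.6 Proof of Theorem 4

*Part (a).* Let $\sigma_j$ be the singular values of $L$. Since $L+L^\top\succeq0$,
$$\det(I+L)^2=\det(I+L+L^\top+LL^\top)\ge\prod_j(1+\sigma_j^2).$$
For $t>0$, set $H_1=t(LL^\top)^{1/2}$ and $H_2=t(L^\top L)^{1/2}$. Both have normalizer $\prod_j(1+t\sigma_j)$. By Cauchy–Schwarz and the preceding inequality, this is at most $(1+t^2)^{r/2}\det(I+L)$. Applying (4) to the singular value decomposition of $tL$ gives
$$P_L(Y)\le(1+t^2)^{r/2}\,t^{-|Y|}\sqrt{P_{H_1}(Y)P_{H_2}(Y)}.$$
So at least one $H\in\{H_1,H_2\}$ satisfies
$$\mathbb E_\pi\log\frac{P_L}{P_H}\le\frac r2\log(1+t^2)-k\log t.$$
At $t^2=k/(r-k)$, the right side equals $\frac r2h(k/r)$. For even $r$, Claim 2 with parameters $(r/2,2,k/r)$ gives equality.

*Part (b).* The diagonal kernel $H=\operatorname{diag}(m)$ has
$$\mathbb E_\pi\log P_H=\sum_im_i\log m_i-\sum_i\log(1+m_i)\ge\sum_im_i\log m_i-k.$$
By Theorem 3(a), the gain over this kernel is at most $k\log(er/k)+8k^2/r$. Also, $-\log(1-k/r)\ge k/r$ implies $rh(k/r)\ge k\log(er/k)-k^2/r$. Together these prove the upper bound. Claim 2 with parameters $(1,r,k/r)$ proves the lower bound. ∎

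## B Cost of the Balancing Step

Let $f(a)=\log\Phi(L(a))$ and $N=L(a)$. The gradient of $f$ is twice the diagonal of
$$NN^\top(I+NN^\top)^{-1}-N^\top N(I+N^\top N)^{-1}.$$
A thin singular value decomposition gives this in $O(Mr^2)$ operations. The Hessian is the covariance of $2(\mathbf 1_E-\mathbf 1_F)$, so its norm is at most $8r$.

The infimum of $f$ need not be attained, so we bound the size of an approximate minimizer. Fix $0<\varepsilon\le1$. Let $\lambda$ be the smaller of 1 and the least nonzero $|L_{ij}|$, and put
$$\Delta:=\log\frac{3rM\,\Phi(L)}{\varepsilon\lambda}.$$
Choose $a$ with $f(a)\le\min\{f(0),\ \inf f+\varepsilon/3\}$. All entries of $L$ and $L(a)$ have absolute value at most $\sqrt{\Phi(L)}$. It follows that $L_{ij}=0$ whenever $a_i-a_j>\Delta$.

Sort the coordinates of $a$, and shrink every consecutive gap larger than $\Delta$ to exactly $\Delta$. Translate so that the least coordinate is zero, and call the result $a'$. Then $\|a'\|^2\le M^3\Delta^2$.

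The only nonzero entries of $L(a)$ that change have $a_i-a_j\le a'_i-a'_j\le-\Delta$, so each changes by at most $\varepsilon/(3rM)$. Each singular value therefore moves by at most $\varepsilon/(3r)$. Both matrices have rank at most $r$, and $\sigma\mapsto\log(1+\sigma^2)$ is 1-Lipschitz. Hence $f(a')\le\inf f+2\varepsilon/3$.

After $T$ steps of gradient descent from zero with step size $1/(8r)$, the objective is at most $f(a')+4r\|a'\|^2/T$. Thus $T=\lceil12rM^3\Delta^2/\varepsilon\rceil$ steps suffice in exact arithmetic. For rational $L$, this is polynomial in the input length and $1/\varepsilon$.
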